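# Optimal Approximation by Three Bodies Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In many biological networks, one unit regulates the interaction between two others. Altshuler's Three Bodies Recurrent Neural Network (TBRNN) models this by a quadratic recurrence, and is a universal approximator of open dynamical systems over a finite horizon. That theorem gives no bound on the size of the network, and it holds for classic RNNs as well. This work determines the rate. For $C^r$ systems with $d$ states and $m$ inputs, TBRNNs with $N$ neurons and tensor rank $N^\gamma\le R\le N^2$ reach error of order $(NR\log N)^{-r/(d+m)}$, and this order is optimal. The network reads one input per step and answers after a constant delay. For stable systems the bound holds for all time. With tanh neurons, a delay of one step already gives the optimal exponent $3r/(d+m)$ in $N$, while classic RNNs with polynomially bounded weights cannot exceed $2r/(d+m)$. With no delay, we find the optimal exponent when $d\le m$, and show that TBRNNs still beat RNNs by a power of $N$ when $d>m$.

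## 1 Introduction

Recurrent networks are often used as models of an open dynamical system

$$x_{t+1}=g(x_t,u_t),\qquad y_t=h(x_t), \tag{1}$$

with state $x_t\in\mathbb R^d$, input $u_t\in[0,1]^m$ and output $y_t\in\mathbb R^n$. The classic RNN couples its neurons in pairs,

$$s_{t+1}=\phi(Ws_t+Bu_t-\theta), \tag{2}$$

and has the linear readout $Cs_t$. Schäfer and Zimmermann [15] showed that it approximates (1) over a finite horizon. Low-rank networks [3] and certain high-order networks [11] are universal as well.

Motivated by enzyme kinetics, Altshuler [1] replaced $Ws_t$ by a quadratic form. His main theorem [1, Theorem B.5] says that the resulting TBRNN approximates (1) to any accuracy over a finite horizon. It is stated for measurable $g$. Since network outputs are continuous in the inputs, we read it for continuous $g$ and bounded inputs. The proposal also asks what low-rank TBRNNs can approximate, and whether TBRNNs are superior to RNNs. Universality cannot answer the second question, because both models have it.

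The closest quantitative results concern two-bodies networks. Hanson and Raginsky [5] bound the number of neurons that suffices for a class of stable continuous-time systems on an infinite horizon. Kohler and Krzyżak [9] treat smooth state recursions with a deep network inside each time step. Jiao, Wang and Yan [8] approximate $C^r$ functions of the first $t$ inputs by deep ReLU RNNs, with exponent $2r/(mt)$ in width times depth. Huang, Pang and Ye [7] give sharp rates in the running time of a fixed RNN that receives a single input. Even a feed-forward ReLU network of width $N$ and fixed depth has optimal error $(N^2\log N)^{-1/D}$ on Lipschitz functions of $D$ variables [17]. For networks that multiply the state by the input, Lizaire et al. [12] prove that expressivity grows with tensor rank, without rates.

This work gives matching upper and lower bounds for the TBRNN, with $N^3$ in place of $N^2$. Counting parameters suggests this answer, but there is an obstacle. Evaluating $g$ from a table of $N^3$ numbers takes several layers, while the network must advance the state with one layer per step. We take the table out of the feedback loop. One population follows the trajectory coarsely and retrieves the part of $g$ near that trajectory. Three-bodies connections then use the retrieved numbers as the weights of a second population, which follows the trajectory more accurately.

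Several ingredients are borrowed. Splitting a table address is classical in circuit synthesis; see [6] for its use in RNNs. Gaining a logarithm from a dictionary of local shapes, and approximating a static function on two scales, are ideas of Yarotsky [19, 20]. Medians over shifted grids come from [13, 18], and differences of neurons are used as in [14]. Letting one network set the weights of another appears in [16]. The lower bounds follow the counting method of [2, 4, 19]. The new part is the real-time constructions and the rates they give.

## 2 Methods

Throughout, $d,m,n\ge1$, $D=d+m$, and $|\cdot|$ is the maximum norm.

### 2.1 TBRNN model

As in [1, Definition 1], a TBRNN with $N$ neurons is

$$s_{t+1}=\phi\big(\mathcal W(s_t,s_t)+Bu_t-\theta\big),\qquad \mathcal W(s,s)_i=\sum_{j,k}\mathcal W_{ijk}s_js_k, \tag{3}$$

with readout $Cs_t$. The initial state $s_0\in\mathbb R^N$ is a parameter.

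**Definition 1.** A *sigmoid* is a continuous function with distinct finite limits at $\pm\infty$. An activation $\phi$ is:

- *admissible* if it is the ReLU, or a sigmoid with a nonzero derivative at some point;
- *regular* if it is a Lipschitz sigmoid, is $C^2$ near a point where $\phi'\neq0$, and approaches its limits at rate $O(|z|^{-c})$ for some $c>0$;
- *smooth* if it is a sigmoid and $\phi'$ is a Schwartz function.

Smooth implies regular, and regular implies admissible. Both tanh and the logistic function are smooth.

### 2.2 lr-TBRNN model

The network has *rank at most $R$* if

$$\mathcal W=\sum_{k=1}^R\mathbf l^{(k)}\otimes\mathbf m^{(k)}\otimes\mathbf n^{(k)}.$$

Every tensor has such a form with $R=N^2$. The *weights* are the entries of these factors and of $B,C,\theta,s_0$. For an RNN, the entries of $W$ replace those of the factors. Weights are *polynomial* if they are bounded by a fixed power of $N$.

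### 2.3 Approximation task

Let $r\ge1$, and write $r=q+\beta$ with $q$ an integer and $0<\beta\le1$. The norm $\|f\|_{C^r}$ is the maximum of the sup norms of the derivatives of order at most $q$ and the $\beta$-Hölder constants of those of order $q$. Thus $r=1$ means bounded and Lipschitz.

**Definition 2.** Fix $b\ge1$, $\Lambda\ge2$ and $T\in\mathbb N\cup\{\infty\}$. The class $\Sigma$ consists of the systems $(g,h,x_0)$ with $\|g\|_{C^r(\mathbb R^D)},\|h\|_{C^r(\mathbb R^d)},|x_0|\le b$ that satisfy the following, for all inputs, $\delta\le1/\Lambda$ and $t\le T$:

$$|\hat x_0-x_0|\le\delta,\quad |\hat x_{k+1}-g(\hat x_k,u_k)|\le\delta\ \ (k<t)\quad\Longrightarrow\quad|\hat x_t-x_t|\le\Lambda\delta. \tag{S}$$

If $g$ is $\lambda$-Lipschitz in $x$, then (S) holds for $\Lambda\ge\sum_{k=0}^T\lambda^k$. So, after a cutoff far from its trajectories, every locally $C^r$ system lies in such a class when $T$ is finite. Every contractive one does so with $T=\infty$.

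**Definition 3.** The *error with delay $L$* of a network is the supremum of $|Cs_{t+L}-y_t|$ over all input sequences and $1\le t\le T$.

The network receives a new input at every step, whatever the delay. The setting of [1] is $L=0$ and $T<\infty$.

### 2.4 Two normalizations

*Lower-order terms.* Add one neuron held at a nonzero constant. A pre-activation may then be any polynomial of degree at most two in $s_t$, plus a linear function of $u_t$, and the readout may be affine. In particular, we may assume that a sigmoid has limit $0$ at $-\infty$ and $1$ at $+\infty$. The ReLU case follows from that of the sigmoid $z_+-(z-1)_+$, which doubles the number of neurons and keeps the rank.

*A resting past.* Let $u^*=(2,\dots,2)$. Take a smooth cutoff $0\le\zeta\le1$ equal to $1$ on $[0,1]^m$ and to $0$ at $u^*$. Replace $g$ by $\zeta(u)g+(1-\zeta(u))x_0$. The trajectories are unchanged, $|g|\le b$, and the $C^r$ norm stays bounded. Set $u_t=u^*$ and $x_t=x_0$ for $t<0$. Since $g(\cdot,u^*)\equiv x_0$, equation (1) holds for all $t\in\mathbb Z$, and (S) also holds for sequences that start at a negative time.

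## 3 Results

### 3.1 The rate in neurons and rank

**Theorem 1.** *Let $\phi$ be admissible and $0<\gamma\le2$. There are a delay $L=L(d,m,r,\gamma)$, a constant $C_0$ independent of $\Lambda$ and $T$, and $N_0$ independent of $T$, with the following property. If $N\ge N_0$ and $N^\gamma\le R\le N^2$, then every system in $\Sigma$ has a TBRNN with $N$ neurons and rank at most $R$ whose error with delay $L$ is at most*

$$C_0\,\Lambda\,(NR\log N)^{-r/D}.$$

*If $\phi$ is regular, the weights are polynomial.*

At full rank the error is $O\big((N^3\log N)^{-r/D}\big)$. The proof is in Appendix A.

### 3.2 Delay zero and delay one

**Theorem 2.** *Let $\phi$ be smooth and $\eta>0$. For $N\ge N_0$, with $N_0$ independent of $T$, every system in $\Sigma$ is approximated by TBRNNs with $N$ neurons and polynomial weights:*

*(a) with delay $1$ and error at most $N^{-3r/D+\eta}$;*

*(b) with delay $0$ and error at most $N^{-\alpha_0+\eta}$, where*

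$$\alpha_0=\begin{cases}r/m,& d\le m,\\ r(3d+m)/D^2,& d>m.\end{cases}$$

The proof is in Appendix B.

### 3.3 Optimality and comparison with RNNs

**Theorem 3.** *Let $T\ge d+1$ and fix a delay $L\ge0$. Assume either that*

*(i) $\phi$ is piecewise polynomial with finitely many pieces, and the weights are arbitrary; or*

*(ii) $\phi$ is bounded and Lipschitz, and the weights are bounded by $N^A$ for a fixed $A$.*

*There is $c>0$ such that, for $N\ge2$ and $1\le R\le N^2$, each of the following holds for some system in $\Sigma$.*

*(a) Every TBRNN with $N$ neurons and rank at most $R$ has error at least $c(NR\log N)^{-r/D}$.*

*(b) Every RNN with $N$ neurons has error at least $c(N^2\log N)^{-r/D}$.*

*(c) If $L=0$, every RNN or TBRNN with $N$ neurons has error at least $c(N\log N)^{-r/m}$.*

The proof is in Appendix C.

Theorem 1 is therefore sharp up to a constant for all three activations trained in [1]. This holds for the ReLU with arbitrary weights, and for tanh and the logistic function with polynomial weights. The order of the error falls below the RNN barrier (b) exactly when $R/N\to\infty$.

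For smooth activations and polynomial weights, the supremum of the exponents $\alpha$ with worst-case error $O(N^{-\alpha})$ is as follows.

| | delay $0$, $d\le m$ | delay $0$, $d>m$ | fixed delay $\ge1$ |
|---|---|---|---|
| TBRNN | $=r/m$ | $\ge 2r/D+r(d-m)/D^2$ | $=3r/D$ |
| RNN | $\le r/m$ | $\le2r/D$ | $\le2r/D$ |

The advantage is in the number of neurons. We do not claim an advantage in the number of parameters.

## 4 Open problems

1. **Zero delay.** For $d>m$ we have not determined the exponent. It lies between $r(3d+m)/D^2$ and $\min(r/m,3r/D)$.
2. **Very low rank.** Theorem 1 does not cover $R=N^{o(1)}$.
3. **Unrestricted weights.** For tanh and the logistic function, our lower bounds need the bound on the weights.

## A Low rank TBRNNs attain the optimal rate

Let $\phi$ be an admissible sigmoid, let $N$ be large, and let $S$ be an integer with $N^{\gamma/3}\le S\le N$. Put

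$$K=(NS^2\log N)^{1/D},\qquad \epsilon=K^{-r},\qquad Q=\lfloor S^c\rfloor,$$

where $0<c=c(d,m)\le1/(2D+1)$ is small. Then $\log Q\asymp\log N$ and $Q\epsilon\le1$. We build a network with $O(N)$ neurons, rank $O(S^2)$ and error $O(\Lambda\epsilon)$. Implied constants in this appendix do not depend on $N,S,\Lambda,T$.

The network has $O(S)$ *core* neurons, including the constant one, and $O(N)$ *outer* neurons. It obeys the rule

$$\mathcal W_{ijk}\ne0\ \Longrightarrow\ \text{at least two of the three indices are core}. \tag{R}$$

Such a tensor is a sum of $O(S^2)$ tensors, each supported on a fibre obtained by fixing two core indices. Its rank is therefore $O(S^2)$, with factors whose entries are $0$, $1$ or entries of $\mathcal W$.

### A.1 Three-bodies feed-forward approximation

**Definition 4.** A *block* is a feed-forward network of $\phi$-neurons, of depth $O(1)$, with $O(S)$ core and $O(N)$ outer neurons. Its first layer is core and has pre-activations affine in the input. Later pre-activations are polynomials of degree at most two in the preceding layer, subject to (R). Its outputs are affine in the core neurons of the last layer.

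A *circuit* is defined in the same way, except that a gate with pre-activation $P$ may return $P$, $\phi(P)$ or $H(P)$, where $H$ is the Heaviside function.

In a circuit, core values can be copied forward to any later layer.

**Lemma A.1.** *Suppose that on a set $Z$ of inputs the values in a circuit are bounded, and the arguments of $H$ stay a positive margin away from zero. Then blocks approximate the circuit uniformly on $Z$ to any accuracy $\tau$. For regular $\phi$, their weights are polynomial in $N$, $1/\tau$, the inverse margin, and the bounds on the coefficients and values.*

*Proof.* Let $\phi'(z_0)\neq0$. Replace the gates $P$ and $H(P)$ by

$$\frac{\lambda\,(\phi(z_0+P/\lambda)-\phi(z_0))}{\phi'(z_0)}\qquad\text{and}\qquad\phi(\lambda P).$$

Each is affine in one neuron, so (R) is preserved. By induction over the layers, all values converge uniformly on $Z$ as $\lambda\to\infty$.

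For regular $\phi$, each replacement errs by at most a fixed negative power of $\lambda$ times a polynomial in the listed quantities. Each of the $O(1)$ layers amplifies earlier errors by at most such a polynomial. So a polynomial $\lambda$ suffices. □

**Lemma A.2.** *Circuits can perform the following operations, with margin $N^{-O(1)}$.*

*(a) Compute $\lfloor x\rfloor$ with $O(Q)$ core gates, if $|x|\le N^{O(1)}$ and $\operatorname{dist}(x,\mathbb Z)\ge N^{-O(1)}$. The same holds for division with remainder of an integer by a fixed positive integer, both of size $N^{O(1)}$.*

*(b) Map a row number to that row of a fixed table, if the table has $O(NS^2/P)$ rows of $P\le S$ real numbers each.*

*Proof.* (a) Add an integer so that $0<x<Q^e$ with $e=O(1)$. The leading base-$Q$ digit is $\sum_{i=1}^{Q-1}H(x-iQ^{e-1})$. Subtract its contribution and repeat. For integer division, use $\lfloor a/p\rfloor=\lfloor(a+\frac12)/p\rfloor$.

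(b) By (a), split the row number into $(i,j,k)$, where $i$ takes $O(N)$ values, $j$ takes $S$ values and $k$ takes $\lceil S/P\rceil$ values. Form all the indicators

$$[i=i']=H(i-i'+\tfrac12)-H(i-i'-\tfrac12),$$

and likewise for $j$ and $k$. Only the threshold gates for $i$ are outer. The vectors

$$G_{k'}=\sum_{i',j'}[i=i']\,[j=j']\,\operatorname{row}(i',j',k')$$

take at most $2S$ core gates, and each monomial has only one outer factor. The answer is $\sum_{k'}[k=k']G_{k'}$. □

The next lemma evaluates a function on a whole cluster of nearby points with one table access.

**Lemma A.3.** *Let $\|f\|_{C^r(\mathbb R^D)}=O(1)$ and $1\le M\le K$. Fix $O(Q^D)$ vectors $v_j$ with $|v_j|\le2Q/M$. There is a block that maps every $z$ in a fixed box to the numbers $f(z+v_j)+O(M^{-r})$. For regular $\phi$ its weights are polynomial.*

*Proof.* *Local records.* Put $k=(c_1\log Q)^{1/D}$ and $\sigma=k/M$. For $\mu\in\mathbb Z^D$, Taylor's formula gives

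$$f(\sigma(\mu+w))=p_\mu(w)+\sigma^r\psi_\mu(w),\qquad w\in[0,1]^D,$$

where $\deg p_\mu\le q$ and all $\psi_\mu$ lie in one ball of $C^r([0,1]^D)$.

By the Kolmogorov–Tikhomirov theorem [10], this ball contains a uniform $\delta$-net of size $\exp(O(\delta^{-D/r}))$. For small $c_1$, it thus contains a $k^{-r}$-net $\psi^{(1)},\dots,\psi^{(Q)}$. The *record* of $\mu$ consists of the coefficients of $p_\mu$ and the index $\iota_\mu$ of a nearest net element. The net elements are $O(1)$-Lipschitz, and $1/Q\le k^{-r}$. Hence

$$f(\sigma(\mu+w))=p_\mu(w)+\sigma^r\psi^{(\iota_\mu)}\big(\lfloor Qw\rfloor/Q\big)+O(M^{-r}). \tag{4}$$

*Rounding.* Fix a positive integer $e=O(1)$ with $\sigma Q^{-e}\le M^{-r}$. Consider the $2D+1$ shifts $\omega=i/(2D+1)$, $0\le i\le2D$. Call $\omega$ *good* for $z$ if every coordinate of $Q^ez/\sigma+\omega$ is at distance at least $1/(4D+2)$ from $\mathbb Z$. Each coordinate excludes at most one shift, so at least $D+1$ shifts are good.

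For a good shift, Lemma A.2(a) computes

$$a=\lfloor Q^ez/\sigma+\omega\rfloor,\qquad \pi=\lfloor a/Q^{e+1}\rfloor,\qquad \mu_j+w_j=Q^{-e}\big(a+\lfloor Q^ev_j/\sigma\rfloor\big),$$

with $\mu_j\in\mathbb Z^D$ and $w_j\in[0,1)^D$. It also computes $\lfloor Qw_j\rfloor$, by integer division. We have

$$|\sigma(\mu_j+w_j)-(z+v_j)|\le2M^{-r},\qquad|\mu_j-Q\pi|\le4Q.$$

*Table access.* Let row $\pi$ hold the records of all $\mu$ with $|\mu-Q\pi|\le4Q$. A row has $P\asymp Q^D$ entries. The number of rows is

$$O\big(1+(Q\sigma)^{-D}\big)=O\Big(1+\frac{K^D}{Q^D\log Q}\Big)=O(NS^2/P).$$

Number the rows by an affine function of $\pi$, and retrieve the row by Lemma A.2(b).

For each $j$, select the record of $\mu_j$ using the indicators of the $O(Q^D)$ values of $\mu_j-Q\pi$. Then evaluate (4). The polynomial takes $O(1)$ gates. The second term is a linear combination of the indicators of the $Q^{D+1}$ values of $(\iota_{\mu_j},\lfloor Qw_j\rfloor)$, encoded as one integer. Over all $j$, this uses $O(Q^{2D+1})=O(S)$ core gates.

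*The median.* For each shift, apply Lemma A.1 on the set where that shift is good. This gives $2D+1$ blocks. At every $z$ a majority of them are accurate, so the median of their outputs is accurate.

All these outputs are bounded, because $\phi$ is bounded. In the regular case the bound is $N^{O(1)}$. A median is a fixed composition of linear maps and the function $x_+$, and $x\phi(\lambda x)\to x_+$ uniformly on bounded sets, at a polynomial rate in the regular case. So a circuit approximates the medians, and Lemma A.1 turns it into a final block. □

Let $\Gamma=Q^{-1}\mathbb Z^d\cap[-1,1]^d$. For $\nu\in\Gamma$, let $\Theta_\nu(w)=\prod_i(1-Q|w_i-\nu_i|)_+$. These functions form a partition of unity on $[-1,1]^d$.

**Lemma A.4.** *There is a layer of $O(S)$ neurons, with pre-activations affine in $w$, that has affine readouts $\tilde\Theta_\nu$ satisfying $\sum_\nu|\tilde\Theta_\nu-\Theta_\nu|\le1/Q$ on $[-1,1]^d$. For regular $\phi$ its weights are polynomial.*

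*Proof.* Extend $\Theta_\nu$ with period $2\pi$ in each variable. It is $O(Q)$-Lipschitz, so its Fejér mean of degree $p$ has error $O(Q\log p/p)$ and bounded coefficients. Each sine or cosine in that mean is a $1$-Lipschitz function $F$ of one linear form.

On an interval with grid $z_0<z_1<\cdots$ of mesh $\delta$, such an $F$ is within $O(\delta)$ of

$$F(z_0)+\sum_{i\geq1}\big(F(z_i)-F(z_{i-1})\big)\,\phi(\lambda(z-z_i))$$

for large $\lambda$. In the regular case a polynomial $\lambda$ suffices. Take $p$ and $1/\delta$ to be large powers of $Q$, with exponents depending only on $d$. The total number of neurons is $O(S)$ when $c$ is small. □

### A.2 Refining a trajectory in real time

Call a sequence $(v_t)_{t\in\mathbb Z}$ *available with lag $L$* if:

- for $t+L\ge0$, $v_t$ is a fixed affine function of the core neurons of $s_{t+L}$;
- for $t+L<0$, $v_t$ does not depend on the inputs.

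A block of depth $\ell$ can be added to the network as a pipeline, with all its layers updating at each step. Initialize its $i$-th layer with the values that layer would compute from $v_{-L-i}$. Its output on $v_t$ is then available with lag $L+\ell$. The same applies to $v_t=u_t$ with $L=0$, because first-layer pre-activations are affine. In particular, Lemma A.1 lets us delay a bounded available sequence, or the input, by any fixed number of steps with error $\epsilon$.

**Lemma A.5.** *Suppose that $\tilde x$ is available with lag $L=O(1)$ and $|\tilde x_t-x_t|\le\rho$ for all $t\le T$, where $Q\epsilon\le\rho\le2b$. Let $N$ be large in terms of $\Lambda$. After adding $O(S)$ core and $O(N)$ outer neurons, a sequence $x'$ is available with lag $L+O(1)$, and*

$$|x'_t-x_t|\le C_1\Lambda\rho/Q\qquad(t\le T).$$

*Proof.* For $t<T$ and $w\in[-1,1]^d$, define

$$F_t(w)=\frac{g(\tilde x_t+2\rho w,u_t)-\tilde x_{t+1}}{2\rho}.$$

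Since $g$ is Lipschitz and $x_{t+1}=g(x_t,u_t)$, both the sup norm and the Lipschitz constant of $F_t$ are $O(1)$.

Apply Lemma A.3 to each component of $g$, with $M=\min(K,Q/\rho)$ and offsets $(2\rho\nu,0)$, $\nu\in\Gamma$. The offsets have size at most $2Q/M$, and $M^{-r}\le\rho/Q$. Using suitable delays of $\tilde x$ and $u$, we make vectors

$$a_{t,\nu}=F_t(\nu)+O(1/Q)$$

available with a common lag $L'>L$.

Now add the layer of Lemma A.4 as core neurons. At time $t+L'$ it is evaluated at a point $w_t$, defined by

$$w_{t+1}=\sum_{\nu\in\Gamma}a_{t,\nu}\,\tilde\Theta_\nu(w_t),\qquad w_{-L'}=\frac{x_0-\tilde x_{-L'}}{2\rho}. \tag{5}$$

Both factors in each summand are affine in the core neurons of $s_{t+L'}$. So (5) is carried out exactly by one step of (3), and it respects (R). The initial value does not depend on the inputs.

Put $\hat x_t=\tilde x_t+2\rho w_t$, so that $\hat x_{-L'}=x_0$. As long as $|w_t|\le1$, Lemma A.4 gives $w_{t+1}=F_t(w_t)+O(1/Q)$, that is,

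$$\hat x_{t+1}=g(\hat x_t,u_t)+O(\rho/Q).$$

By (S), $|\hat x_{t+1}-x_{t+1}|=O(\Lambda\rho/Q)$, which is at most $\rho$ for large $N$. Hence $|w_{t+1}|\le1$. By induction, the estimate holds up to time $T$.

Finally, $\sum_\nu\nu\,\tilde\Theta_\nu(w_t)=w_t+O(1/Q)$. Let $x'_t$ be $2\rho$ times this sum, plus a delayed copy of $\tilde x_t$. For $t<-L'$, put $x'_t=x_0$. This sequence has the required properties. □

**Proof of Theorem 1.** Start with the constant sequence $\tilde x_t=x_0$ and $\rho=2b$. Take $N$ so large that $C_1\Lambda\le\sqrt Q$. Each use of Lemma A.5 replaces $\rho$ by $\max(\rho/\sqrt Q,\,Q\epsilon)$. Since $\log(1/\epsilon)=O(\log Q)$, we reach $\rho=Q\epsilon$ after $O(1)$ uses. One more use gives state error $C_1\Lambda\epsilon$.

Apply Lemma A.3 to $h$, viewed as a function on $\mathbb R^D$, with $M=K$ and the single offset $0$. The output error is $O(\Lambda\epsilon)$.

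For large $N$, the number of refinements and the depths of all blocks are bounded in terms of $d,m,r,\gamma$ alone. A final delay makes the lag equal to a fixed $L$. The network has $O(N)$ neurons and obeys (R), so its rank is $O(S^2)$. Its weights are polynomial in the regular case.

To obtain the stated sizes, run the construction with $\lfloor N/C'\rfloor$ and $\lfloor\sqrt R/C'\rfloor$ in place of $N$ and $S$, for a large constant $C'$, and pad with idle neurons. □

## B TBRNNs with smooth activation need at most one step of delay

Let $\phi$ be smooth and fix a small $\kappa>0$. Constants may now depend on $\Lambda$ and $\kappa$, but not on $N$ or $T$. We use two abbreviations.

- $\tilde O(X)$ means $O(XN^{c\kappa})$, with $c$ depending only on $d$ and $m$.
- $F\approx G$ means $F-G=O(N^{-A})$, where $A$ can be prescribed as large as we like. The choice of $A$ will not affect the exponent of any neuron count.

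All bandwidths $M,M_i,K,\Omega$ below lie between $1$ and $N^{O(1)}$, and all coefficients have size $N^{O(1)}$.

**Definition 5.** A function on $\mathbb R^k$ is *$(M_1,\dots,M_k)$-smooth* if $|\partial^\alpha F|\le C_\alpha N^{c'}\prod_iM_i^{\alpha_i}$ for all $\alpha$, with $c'$ and $C_\alpha$ independent of $N$. If all $M_i$ equal $M$, it is *$M$-smooth*.

### B.1 Feed-forward approximation on two scales

**Lemma B.1.** *The following hold on any fixed box in $\mathbb R^k$, $k\le D$.*

*(a) There are $\tilde O(M_1\cdots M_k)$ affine functions $\ell_j$ such that every $(M_1,\dots,M_k)$-smooth $F$ satisfies $F\approx\sum_ja_j(F)\,\phi'(\ell_j)$. The $a_j$ are linear functionals with $|a_j(F)|\le N^{O(1)}\|F\|_\infty$.*

*(b) If $k\ge2$, there are $\tilde O(M^{k/2})$ affine functions $\ell_j$ such that every $M$-smooth $F$ is $\approx$ a quadratic form in the $\phi'(\ell_j)$.*

*Proof.* Multiply $F$ by a fixed cutoff and expand it in a Fourier series on a larger box. By integration by parts, the terms with some $|\xi_i|>M_iN^\kappa$ have sum $\approx0$. After replacing $M_i$ by $M_iN^\kappa$, it suffices to treat the waves $e^{i\xi\cdot z}$ with $|\xi_i|\le M_i$, and to take real parts.

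*One direction.* Let $\psi=\phi'$ and $\hat\psi(\omega)=\int\psi(x)e^{-i\omega x}dx$. Since $\hat\psi(0)=1$, we have $|\hat\psi|\ge\frac12$ on some interval $[-\omega_0,\omega_0]$. With $\delta=N^{-\kappa}$, Poisson summation gives, for $\omega$ in this interval,

$$\delta\sum_{j\in\mathbb Z}e^{i\omega j\delta}\psi(x-j\delta)=\sum_{l\in\mathbb Z}\hat\psi\Big(\omega+\frac{2\pi l}{\delta}\Big)e^{i(\omega+2\pi l/\delta)x}\approx\hat\psi(\omega)e^{i\omega x}.$$

For $|x|=O(\Omega)$, we may keep only the $\tilde O(\Omega)$ terms for which $j\delta$ is within $N^\kappa$ of the range of $x$. Put $x=\Omega\,\vartheta\cdot z/\omega_0$, for a bounded vector $\vartheta$. Then $\tilde O(\Omega)$ functions $\phi'(\ell_j)$ represent all the waves $e^{i\omega\vartheta\cdot z}$ with $|\omega|\le\Omega$.

*Nearby directions.* Let $1\le\Omega_l\le\Omega$ for $l\ge2$, and consider the waves

$$\exp\Big(i\omega\big(z_1+\textstyle\sum_{l\ge2}\alpha_lz_l\big)\Big),\qquad|\omega|\le\Omega,\quad|\alpha_l|\le\Omega_l/\Omega. \tag{6}$$

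Interpolate in each $\alpha_l$ at $p$ neighbouring points of the grid $(\delta/\Omega)\mathbb Z$. The Lagrange coefficients are bounded and independent of $z$. The error is $O(\delta^p)$, which is $\approx0$ for a large constant $p$. Only $\tilde O(\Omega_2\cdots\Omega_k)$ grid directions occur. So $\tilde O(\Omega\,\Omega_2\cdots\Omega_k)$ functions represent all the waves (6).

(a) Suppose that $\xi_1$ is a coordinate of largest modulus. Let $\Omega\le2M_1$ be the least power of two that is at least $\max(1,|\xi_1|)$. The wave has the form (6) with $\Omega_l=\min(\Omega,2M_l)$. Take the union over the $k$ choices of the coordinate and the $O(\log N)$ choices of $\Omega$.

(b) Suppose that $|\xi_1|\ge|\xi_2|\ge|\xi_l|$ for $l\ge3$. Round $\xi_l/\xi_2$ toward zero to a multiple $\beta_l$ of $M^{-1/2}$, and put $\alpha_l=(\xi_l-\beta_l\xi_2)/\xi_1$, with $0/0=0$. Then $|\alpha_l|\le M^{-1/2}$ and

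$$\xi=\xi_1(1,0,\alpha_3,\dots,\alpha_k)+\xi_2(0,1,\beta_3,\dots,\beta_k).$$

The wave is thus a product of two waves. The first has the form (6) with $\Omega=M$, $\Omega_2=1$ and $\Omega_l=\sqrt M$ for $l\geq3$. The second has one of $O(M^{(k-2)/2})$ directions. Each family needs $\tilde O(M^{k/2})$ functions. Take the union over the orderings of the coordinates. □

**Lemma B.2.** *Let $M\le K$, and let $F(p,v)$ be $K$-smooth on $\mathbb R^k\times\mathbb R^{k'}$, where $k'\ge0$ and $k+k'\le D$. Let $\Phi:\mathbb R^D\to\mathbb R^k$ be $O(1)$-Lipschitz with $\Phi(0)=O(1)$, and fix $\Delta>0$. There is a representation*

$$F(p,v)\approx\sum_ja_j(z)\,\phi'\big(\ell_j(p,v)+c_j(z)\big) \tag{7}$$

*with $\tilde O\big((K/M)^kK^{k'}\big)$ terms, linear $\ell_j$, and $M$-smooth $a_j,c_j$. It holds whenever $z$ and $v$ lie in fixed boxes and $|p-\Phi(z)|\le\Delta/M$.*

*Proof.* Take a smooth partition of unity $\chi_\nu(z)=\chi(Mz-\nu)$, $\nu\in\mathbb Z^D$, with $\chi$ supported in $(-\frac34,\frac34)^D$. Keep the indices whose supports meet the box. Define $\tilde\chi_\nu$ in the same way from a smooth function that is supported in $(-1,1)^D$ and equals $1$ on the support of $\chi$.

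The functions $F_\nu(w,v)=F(\Phi(\nu/M)+w/M,v)$ are $K/M$-smooth in $w$ and $K$-smooth in $v$. On the box $|w|\le\Delta+\operatorname{Lip}\Phi$, Lemma B.1(a) gives

$$F_\nu\approx\sum_ja_{\nu j}\,\phi'(\ell'_j),$$

with the same affine functions $\ell'_j$ for all $\nu$. For each residue class $\pi\in(\mathbb Z/2\mathbb Z)^D$, put

$$a_{\pi j}=\sum_{\nu\in\pi}a_{\nu j}\chi_\nu,\qquad\Phi_\pi=\sum_{\nu\in\pi}\Phi(\nu/M)\tilde\chi_\nu.$$

These functions are $M$-smooth. Within a class the supports are disjoint, so $\Phi_\pi=\Phi(\nu/M)$ on the support of $\chi_\nu$ for $\nu\in\pi$. Therefore

$$F(p,v)=\sum_\nu\chi_\nu(z)\,F_\nu\big(M(p-\Phi(\nu/M)),v\big)\approx\sum_{\pi,j}a_{\pi j}(z)\,\phi'\Big(\ell'_j\big(M(p-\Phi_\pi(z)),v\big)\Big),$$

which has the form (7). □

### B.2 The recurrent networks

For $|a|\le N^{O(1)}$ and $\lambda$ a large power of $N$, we have, uniformly in $c\in\mathbb R$,

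$$a\,\phi'(c)\approx\lambda\big(\phi(c+a/\lambda)-\phi(c)\big). \tag{8}$$

So two neurons realize $a\phi'(c)$. Both use the same computed value of $c$, so errors in $a$ and $c$ are not amplified by $\lambda$.

Say that a state *addresses* $z\in\mathbb R^D$ if it contains the pairs (8) for the functions $\phi'(\ell_j(z))$ of Lemma B.1(b). This takes $\tilde O(M^{D/2})$ neurons, with pre-activations affine in $z$. Every $M$-smooth function of $z$ is then $\approx$ a fixed quadratic polynomial of the state. Applying this to $a_j$ and $c_j$ in (7), and using (8), gives the following rule.

> **(★)** Suppose that $s_t$ addresses $z$, that $p\in\mathbb R^k$ is a polynomial of degree at most two in $s_t$, and that $|p-\Phi(z)|\le\Delta/M$. A $K$-smooth function $F(p)$ is then $\approx$ a linear combination of $\tilde O((K/M)^k)$ neurons of $s_{t+1}$. A $K$-smooth function $F(p,u_t)$ needs $\tilde O((K/M)^kK^m)$ neurons.

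**Proof of Theorem 2.** Put $f=h\circ g$. Its $C^r$ norm is $O(1)$, because $r\ge1$. Convolve $g$ and $f$ at scale $1/K$ with a Schwartz kernel of integral one whose higher moments vanish. This gives $K$-smooth functions $g_K,f_K$ within $O(K^{-r})$ of $g,f$. We use the boxes $|x|\le b+1$ and $u\in[0,2]^m$.

*(a) Delay one.* Let $M=N^{2/D}$ and $K=N^{3/D}$. For $t\ge-1$, the state $s_{t+1}$ will address a coarse point $z_t=(\tilde x_t,u_t)$, and will have a fine estimate $\hat x_t$ as a linear readout.

Define $\tilde x_{t+1}$ as the quadratic polynomial of $s_{t+1}$ that is $\approx g_M(z_t)$. Together with the input $u_{t+1}$, it supplies the pre-activations with which $s_{t+2}$ addresses $z_{t+1}$.

The input $u_t$ is a smooth function of $z_t$, so some quadratic polynomial $\hat u_t$ of $s_{t+1}$ is $\approx u_t$. Apply (★) with $\Phi=\mathrm{id}$ and $p=(\hat x_t,\hat u_t)$. It gives linear readouts of $s_{t+2}$ with

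$$\hat x_{t+1}\approx g_K(\hat x_t,u_t),\qquad\hat y_{t+1}\approx f_K(\hat x_t,u_t).$$

Let $s_0$ address $(x_0,u^*)$. Give its other neurons the values prescribed by (7) and (8) at $p=z=(x_0,u^*)$, so that $\hat x_{-1}=x_0+O(K^{-r})$.

As long as (★) applies, (S) gives

$$|\tilde x_t-x_t|\le C_2\Lambda M^{-r},\qquad|\hat x_t-x_t|\le C_2\Lambda K^{-r}.$$

For large $N$, the constant $C_2$ comes from the convolution alone and does not depend on $\Delta$. Choose $\Delta=2C_2\Lambda+1$. Then these bounds imply the hypothesis of (★) at the next step, so they hold up to time $T$.

Thus $\hat y_t=y_t+O(N^{-3r/D})$, and $\hat y_t$ is read from $s_{t+1}$. The number of neurons is $\tilde O\big(M^{D/2}+(K/M)^D\big)=\tilde O(N)$.

*(b) Delay zero.* If $d\le m$, let $M=K=N^{1/m}$. If $d>m$, let $M=N^{2/D}$ and $K=N^{(3d+m)/D^2}$. In both cases

$$M\le K,\qquad M^{D/2}\le N,\qquad(K/M)^dK^m=N,\qquad K^{-r}=N^{-\alpha_0}. \tag{9}$$

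Lemma B.1(a), applied in the input variable, gives

$$g_K(x,u)\approx\sum_jb_j(x)\,\phi'(\ell_j(u))$$

with $\tilde O(K^m)$ terms. The functions $b_j(x)=a_j(g_K(x,\cdot))$ are $K$-smooth.

We construct points $z_t=(\hat x_t,u_t)$ such that, for $t\ge0$, the state $s_t$:

1. addresses $z_{t-1}$;
2. has linear readouts $\approx\phi'(\ell_j(u_{t-1}))$;
3. has linear readouts $\approx b_j(\hat x_{t-1})$;
4. has a linear readout $\hat y_t\approx f_K(z_{t-1})$.

Given such a state, define $\hat x_t$ as the sum over $j$ of the products of the readouts in items 2 and 3. This is a quadratic polynomial of $s_t$, and $\hat x_t\approx g_K(z_{t-1})$. Hence

$$|\hat x_t-g(z_{t-1})|\le C_2K^{-r}\le C_2/M. \tag{10}$$

Items 1 and 2 at time $t+1$ need only pre-activations affine in $(\hat x_t,u_t)$. By (10), rule (★) applies with $\Phi=g$, $\Delta=C_2$, $z=z_{t-1}$ and $p=\hat x_t$. Applied to each $b_j(p)$, it gives item 3. Applied to $f_K(p,u_t)$, it gives item 4. The errors denoted by $\approx$ do not accumulate, because every item is computed anew from the actual values of $z_{t-1}$, $\hat x_t$ and $u_t$.

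To start, take $z_{-1}=(x_0,u^*)$. Define $s_0$ by the same formulas, with $z=z_{-1}$, $p=x_0$ and input $u^*$.

By (10) and (S), $\hat x_t=x_t+O(K^{-r})$ for $t\le T$. So $\hat y_t=y_t+O(N^{-\alpha_0})$, and $\hat y_t$ is read from $s_t$. By (9), the network has $\tilde O(N)$ neurons.

In both parts the weights are polynomial. Choose $\kappa$ small in terms of $\eta$, and run the construction with a slightly smaller power of $N$ in place of $N$. □

## C The rates cannot be improved

**Lemma C.1.** *Assume (i) or (ii) of Theorem 3. Consider the networks (2), or the networks (3) in factored form, described by $p$ weights. Fix $P\ge p$ input words of length $O(1)$, a threshold for each word, and $\tau\ge(NP)^{-O(1)}$. Compare the first coordinate of the final output on each word with its threshold. At most $(NP)^{O(p)}$ sign patterns are realized with margin $\tau$.*

*Proof.* In case (ii), the outputs are $N^{O(1)}$-Lipschitz in the weights. Round the weights to a grid of mesh $\tau N^{-O(1)}$. This preserves the signs, and the grid has $(NP)^{O(p)}$ points.

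In case (i), we argue as in [2]. We use Warren's bound in the form given in [4]: $s\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta s/p)^p$ sign vectors in $\{-,0,+\}^s$.

Suppose that, on some set of weights, all states at time $t$ on all words are polynomials of bounded degree in the weights. Partition this set by the signs of the $O(NP)$ differences between the next pre-activations and the breakpoints of $\phi$. There are $(NP)^{O(p)}$ parts. On each part, the states at time $t+1$ are again polynomials of bounded degree. Repeat this $O(1)$ times, and apply the bound once more to the outputs. □

**Proof of Theorem 3.** Fix a smooth, compactly supported $\zeta:\mathbb R\to\mathbb R$ with $\zeta(x)=x$ on $[-1,1]$. For scalar $f$ with $\|f\|_{C^r(\mathbb R^D)}\le1$, consider

$$g_f(x,u)=a\big(\zeta(x^{(2)}),\dots,\zeta(x^{(d)}),\ \zeta(u^{(1)})+f(x,u)\big),$$

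with $h(x)=(a\zeta(x^{(d)}),0,\dots,0)$ and $x_0=0$. For a small constant $0<a\le\frac12$, both maps have $C^r$ norm at most $1$, $g_f$ is $\frac12$-Lipschitz in $x$, and the states stay in $[-1,1]^d$. So all these systems lie in $\Sigma$.

When $f=0$, we have $x_d^{(i)}=a^{d-i+1}u_{i-1}^{(1)}$. The pair $(x_d,u_d)$ can therefore be steered to any point of $[0,a^d]^D$. Choose $P$ points $z_i$ of this cube at mutual distance at least $4\delta$, with $\delta\asymp P^{-1/D}$ and $\delta\le1$. Choose input words of length $d+1+L$ that reach them at time $d$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]^D$, and supported in $(-2,2)^D$. For $\sigma\in\{\pm1\}^P$, put

$$f_\sigma(z)=c_1\delta^r\sum_i\sigma_i\,\chi\big((z-z_i)/\delta\big).$$

For a small constant $c_1\le1$, this function has $C^r$ norm at most $1$. By contraction, replacing $f=0$ by $f_\sigma$ moves each state by at most $2ac_1\delta^r\le\delta$. On the $i$-th word, $(x_d,u_d)$ thus stays on the flat top of the $i$-th bump, and

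$$y_{d+1}^{(1)}=a^2u_d^{(1)}+2\tau\sigma_i,\qquad\tau=a^2c_1\delta^r/2\asymp P^{-r/D}.$$

Suppose that a family of networks with $p=N^{O(1)}$ weights approximates all these systems with error below $\tau$. It then realizes all $2^P$ sign patterns with margin $\tau$, relative to the thresholds $a^2u_d^{(1)}$. Lemma C.1 gives $P=O(p\log(NP))$. This is false for $P=\lceil C_3\,p\log N\rceil$ with $C_3$ large. Hence some system forces error at least $c(p\log N)^{-r/D}$.

A TBRNN of rank at most $R$ has $p=O(NR)$, and an RNN has $p=O(N^2)$. This proves (a) and (b).

For (c), let $f_\sigma$ depend on $u$ only, place the points in $[0,1]^m$, and use $y_1$. Now $\tau\asymp P^{-r/m}$. For either kind of network, the first coordinate of $Cs_1$ has the form

$$\sum_{i=1}^Nc_i\,\phi(b_i\cdot u_0+\theta'_i).$$

This expression has $O(N)$ parameters, of size $N^{O(1)}$ in case (ii). The counting in Lemma C.1 applies to it with $p=O(N)$, which gives (c). □
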